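# Heat Flow Takes Two Hidden Units to Exponentially Many

Claude

*Autonomous unpublished manuscript*

**Abstract**

Start independent bit-flip heat flow, with any positive rates, at a binary restricted Boltzmann machine with $n$ visible and two hidden units. Ferudun showed that a generic trajectory leaves the two-unit model when $n\ge4$. We prove that, for large $n$ and almost every initial parameter, the distribution at every positive time needs at least $2^{cn}$ hidden units, where $c>0$ is absolute. The weights are unrestricted, and limits of machines are allowed. In this sense $2^{n-1}-1$ units always suffice, so the bound is optimal up to the value of $c$. An exponential bound holds already for a generic mixture of three product distributions. A differential operator removes the hidden units with few independent parameters, subadjunction controls the ramification of the others, and an auxiliary function produces a pole that cannot cancel. The result excludes arbitrarily accurate approximation but does not estimate the error.

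## 1 Models, width, and the result

For $w=(w_0,\dots,w_n)$ and $x\in\{0,1\}^n$, write $w^x=w_0\prod_{i\ge1}w_i^{x_i}$. A restricted Boltzmann machine (RBM) with $m$ hidden units has visible distribution

$$p_\theta(x)=a^x\prod_{j=1}^m(1+w_j^x).$$

All parameters are positive, $a_0$ normalizes the mass, and $\theta$ lists the remaining ones. Let $\overline{\mathcal R}_{n,m}$ be the Euclidean closure of this family. The *width* $\operatorname{wd}(p)$ is the least $m$ with $p\in\overline{\mathcal R}_{n,m}$. It never exceeds $2^{n-1}-1$ [2].

Given rates $\kappa_i>0$, the heat semigroup $T_t$ flips the bits independently, bit $i$ with probability $(1-e^{-2\kappa_it})/2$.

**Theorem 1.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\kappa_i>0$. For Lebesgue-almost every two-hidden-unit parameter $\theta\in\mathbb R_{>0}^{3n+2}$,*

$$\operatorname{wd}(T_tp_\theta)\ge 2^{cn}\qquad\text{for all }t>0.$$

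*For equal rates, this holds whenever the coordinates of $\theta$ are algebraically independent over $\mathbb Q$.*

For an explicit example, let the logarithms of the coordinates be square roots of distinct primes; the Lindemann–Weierstrass theorem gives the independence. Heat flow preserves machines with one hidden unit [1, Proposition 2], so two is the least possible initial width.

Ferudun [1, Theorem 1] proved generic exit from the Zariski closure of the two-unit model for $n\ge4$ and small $t$. This gives width at least three. The exponential or superpolynomial RBM lower bounds in [3, 4, 5] restrict the weights or assume a complexity hypothesis. Counting parameters is of no help here, because $T_tp_\theta$ is always a mixture of four product distributions.

Theorem 1 comes from an algebraic statement. The sets $S_j$ and factors $\gamma_x$ in it will account for weights that diverge in a limit.

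**Theorem 2.** *For each $r\ge2$ there is $c_r>0$ such that the following holds for large $n$. Let $z_{hi}$, for $1\le h\le r$ and $0\le i\le n$, be indeterminates, and let $K$ be a finite extension of $\mathbb C(z)$. Suppose that*

$$P_x:=1+\sum_{h=1}^r z_h^x=\gamma_x\prod_{j:\,x\in S_j}(1+w_j^x)\qquad(x\in\{0,1\}^n),\tag{1}$$

*where $S_1,\dots,S_M\subseteq\{0,1\}^n$, $w_j\in(K^*)^{n+1}$, and all $\gamma_x$ lie in a subgroup of $K^*$ with $(M+1)(n+1)$ generators. Then $M>2^{c_rn}$.*

## 2 Heights and a ramification bound

In Sections 2–4, $K$ is an extension of $\mathbb C(\tau_1,\dots,\tau_e)$ of finite degree $\delta$, with $e\ge2$. A *place* is a prime divisor $E$ of the normalization of $\mathbb P^e$ in $K$. It has a normalized valuation $v_E$, an image $\bar E\subset\mathbb P^e$, and a ramification index $\iota_E$. Put

$$\deg E=[\mathbb C(E):\mathbb C(\bar E)]\deg\bar E/\delta,$$

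and extend degrees additively to divisors and finite sets of places. Then

$$\sum_{E\mid\bar E}\iota_E\deg E=\deg\bar E,\qquad \sum_Ev_E(f)\deg E=0\quad(f\in K^*).\tag{2}$$

The *height* $\operatorname{ht}(f)$ is the degree of the zero divisor $(f)_0$. It equals $\frac12\sum_E|v_E(f)|\deg E$, so it is subadditive on products and invariant under inversion. The height of a polynomial in $\tau$ is its degree.

For an effective divisor $G$, let $\mathcal L(G)=\{f:v_E(f)\ge-G_E\text{ for all }E\}$. Its nonzero elements have height at most $\deg G$. Call $G$ *admissible* if all $\tau_a\in\mathcal L(G)$ and $G_E\ge\iota_E$ at every ramified place. The vector fields $\partial_a=\partial/\partial\tau_a$ are regular on $\mathbb P^e$. They therefore preserve the local rings of unramified places, and for admissible $G$,

$$v_E(\partial_af)\ge v_E(f)-\iota_E,\qquad \partial_a\mathcal L(iG)\subseteq\mathcal L((i+1)G).\tag{3}$$

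**Lemma 3.** *Let $w\in(K^*)^{n+1}$.*

*(a) If $\operatorname{ht}(w^x)\le H$ for $x\in S$, there is an effective $G$ of degree at most $2(n+1)H$ with $(w^x)^{\pm1}\in\mathcal L(G)$ for all $x\in S$.*

*(b) The positive values of $\operatorname{ht}(w^x)$ meet $O(n\log n)$ dyadic intervals.*

*Proof.* (a) Among the vectors $(1,x)$ with $x\in S$, choose a basis $(1,x^{(i)})$ of their span with maximal volume. By Cramer's rule the other vectors have coordinates in $[-1,1]$. Take $G_E=\sum_i|v_E(w^{x^{(i)}})|$.

(b) If $2l$ intervals are met, there are $l$ points at which the height at least doubles successively. Subadditivity shows that the subset products of these $w^x$ are distinct. So are the subset sums of the vectors $(1,x)$, whence $2^l\le(l+1)^{n+1}$. $\square$

We use the following case of Kawamata's subadjunction [6], in the form of [7, Theorem 1.2]. Let $X$ be a smooth complex projective variety and $\Delta$ an effective $\mathbb Q$-divisor. Suppose that $(X,\Delta)$ is log canonical at the generic point of an irreducible curve $C$, and that some divisor of discrepancy $-1$ has center $C$. Then the geometric genus of $C$ satisfies

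$$2g-2\le(K_X+\Delta)\cdot C.\tag{4}$$

**Lemma 4.** *Let $Y\subseteq(\mathbb C^*)^N$ be an irreducible component of the zero set of finitely many Laurent polynomials. Suppose $K=\mathbb C(Y)$ and the $\tau_a$ are among the coordinates. If $G$ is effective and $\mathcal L(G)$ contains the $\tau_a$ and every monomial of the equations, then*

$$\sum_{\iota_E>1}\iota_E\deg E\le2N\deg G+4.$$

*Proof.* By Bertini's theorems, the preimage of a general line of $\mathbb P^e$ in the normalization is a smooth irreducible curve $\tilde C$. It meets each of finitely many prescribed places $E$ transversally, in $\delta\deg E$ points. It is birational to a component of the set cut out by the given equations and the affine equations of the line.

Choose a smooth projective toric compactification $X$ on which the monomials of all these equations generate a line bundle $\mathcal M$. Let $C\subset X$ be the closure of that component. Then $\mathcal M\cdot C\le\delta\deg G$. Also $K_X\cdot C\le0$, since $-K_X$ is the toric boundary.

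The equations span a linear system in $|\mathcal M|$ whose base locus has $C$ as a component. Let $\lambda$ be the log canonical threshold of its base ideal at the generic point of $C$. Blowing up $C$ shows $\lambda\le N-1$. Let $\Delta$ be $\lambda/N$ times the sum of $N$ general members. On a log resolution of the base ideal, their moving parts have normal crossings and coefficients below one. Hence (4) applies, and $2g-2\le N\delta\deg G$. Riemann–Hurwitz gives

$$\sum_E(\iota_E-1)\deg E=2+(2g-2)/\delta\le 2+N\deg G.$$

Finally, $\iota_E\le2(\iota_E-1)$ at a ramified place. $\square$

## 3 One hidden unit: many distinct zeros

The zeros of a hidden unit with independent parameters cannot be confined to a small divisor. Densities refer to the uniform measure on the cube or face in question, and maxima of divisors are taken place by place.

**Proposition 5.** *There is an absolute $c_0>0$ such that the following holds for large $s$. Let $w_0,\dots,w_s\in K$ be algebraically independent over $\mathbb C$. If $S\subseteq\{0,1\}^s$ has density at least $2^{-c_0s}$ and $\operatorname{ht}(w^x)\ge H$ on $S$, then*

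$$\deg\max_{x\in S}\,(1+w^x)_0\ge2^{c_0s}H.$$

We first find a set on which many valuations have nearly constant sign. Divide the coordinates into $100$ blocks of nearly equal size.

**Lemma 6.** *Let $S$ have density $\alpha>0$, with $\operatorname{ht}(w^x)\ge H$ on $S$. Let $q\ge1$ be an integer, and put*

$$\beta=\alpha^{2^{100}}/200,\qquad\Lambda=\binom{2s}{\le q},\qquad\epsilon=400\cdot1.01^{-q}.$$

*There are a face whose free coordinates form one block, a set $S'\subseteq S$ of density at least $\beta$ in that face, a sign, and numbers $\mu_E\ge0$ such that:*

- *$\sum_E\mu_E\deg E\ge H/(C\Lambda)$, with $C$ absolute;*
- *whenever $\mu_E>0$, one has $\pm v_E(w^x)\ge\mu_E$ on all but a fraction $\epsilon$ of $S'$.*

*Proof.* A *box* $\omega$ is a choice of two assignments $a_b,a_b'$ for each block $b$. Its vertices use one of the two in every block. By repeated Cauchy–Schwarz, at least a fraction $\alpha^{2^{100}}$ of the boxes have all vertices in $S$.

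A *$b$-line* consists of boxes differing only in $a_b'$. From the boxes just counted, repeatedly delete those in any line where their density is below $\beta$. This deletes at most a fraction $100\beta$ of all boxes. Give the nonempty remainder $\Omega$ the uniform measure.

Take an orthonormal basis $\psi_i$ for the restrictions to $\Omega$ of real polynomials of degree at most $q$ in the $2s$ bits. It has at most $\Lambda$ members. Let $\pi$ be the probability measure with density proportional to $\sum\psi_i^2$. By Cauchy–Schwarz, $\Lambda\pi$ dominates every probability measure whose density is a sum of squares of such polynomials.

Fix $E$, and write $v(x)=v_E(w^x)$, an affine function. Let $d_b$ be its increment from $a_b$ to $a_b'$, and put

$$Q(\omega)=v(a_1,\dots,a_{100})^2+\sum_bd_b^2,\qquad m_E=\sqrt{\mathbb EQ}.$$

The height assumption gives $\sum_Em_E\deg E\ge2H$. If $m_E>0$, let $\pi_E$ have density proportional to $Q^q$. Then $\pi_E\le\Lambda\pi$.

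Draw $\omega$ from $\pi_E$. The probability that $Q(\omega)<m_E^2/4$ is at most $4^{-q}$. If $\omega'$ is uniform among the members of $\Omega$ on the $b$-line of $\omega$, then $(Q(\omega')/Q(\omega))^q$ has expectation at most one. By Markov's inequality, with probability at least $1/2$ both of the following hold:

- $Q(\omega)\ge m_E^2/4$;
- for every $b$, all but a fraction $\epsilon$ of these $\omega'$ satisfy $Q(\omega')\le1.01\,Q(\omega)$.

For such an $\omega$, write $Q=Q(\omega)$ and choose $b$ with $d_b^2\le Q/100$. Some vertex has $|v|\ge\sqrt{Q/5}$, since the values at the vertices have range $\sum|d_b|$. Let $S'$ be obtained by replacing the $b$th block of this vertex with the assignment $a_b'$ of each $\omega'$. Its points lie in $S$, and its density is at least $\beta$.

When $Q(\omega')\le1.01Q$, the new increment has square at most $Q/50$. The replacement then changes $v$ by at most $(1+\sqrt2)\sqrt Q/10$. Thus $v$ keeps its sign and has absolute value at least $\sqrt Q/5\ge m_E/10$.

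Now draw $\omega$ from $\pi$, and draw the block, vertex and sign uniformly. This choice does not depend on $E$, and it succeeds for each $E$ with $m_E>0$ with probability at least a constant times $1/\Lambda$. Set $\mu_E=m_E/10$ on success and $\mu_E=0$ otherwise. Some choice attains the expected weighted sum. $\square$

*Proof of Proposition 5.* Fix a small absolute $\eta>0$, and put $N=\lceil2^{\eta s}\rceil$ and $q=\lceil\eta^{3/2}s\rceil$. Choose $c_0\le\eta/2$ so small that Lemma 6 gives $\beta\ge1/N$. Inverting $w$ does not change the divisors $(1+w^x)_0$, so we may assume that the sign is positive. On the selected face, $w^x=u_0\prod_{i=1}^lu_i^{x_i}$, where $l\ge\lfloor s/100\rfloor$ and the $u_i$ are algebraically independent.

Put $D=l-\lceil2\log_2N\rceil-3$. Let $T$ be the largest integer with $T^{l+1}<\frac12\binom ND$. Since $D/(l+1)=1-O(\eta)$, we have $T\ge N2^{-O(\eta^2s)}$. Also $\log\Lambda=O(\eta^{3/2}\log(1/\eta)s)$. For small $\eta$ and large $s$, therefore,

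$$\epsilon\le\frac T{16N},\qquad\frac T{4CD\Lambda}\ge\sqrt N.\tag{5}$$

Choose $x^{(1)},\dots,x^{(N)}$ independently and uniformly from $S'$, and put $y_i=w^{x^{(i)}}$. Call a $D$-set $J$ of indices *isolated* if the vectors $(1,x^{(i)})$, $i\in J$, are independent and their span contains none of those with $i\notin J$. A subspace of dimension at most $D$ contains at most $2^D$ binary vectors. So a given $J$ fails with probability at most $N2^{D-l}/\beta\le1/8$.

Call $E$ *good* if $\mu_E>0$ and at most $T/2$ indices have $v_E(y_i)<\mu_E$. By (5), a place with $\mu_E>0$ fails with probability at most $1/8$. Fix a sample for which at least half the $D$-sets are isolated and

$$\sum_{E\text{ good}}\mu_E\deg E\ge H/(2C\Lambda).\tag{6}$$

The functions $f_J=\prod_{i\in J}(1+y_i)^{-1}$, for isolated $J$, are linearly independent over $\mathbb C$. Indeed, some point of the $u$-torus has $y_i=-1$ exactly for $i\in J$. Dividing a relation by $f_J$ and evaluating there isolates its $J$th coefficient.

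In the power series of $f_J$ in $u_0$, the coefficient of $u_0^i$ has degree at most $i$ in each other variable. Divisibility by $u_0^T$ therefore imposes at most $T^{l+1}$ linear conditions. Choose a nonzero linear combination $f$ of the $f_J$ satisfying them.

Let $Z=\max_{x\in S}(1+w^x)_0$. Plainly $v_E(f)\ge-DZ_E$ at every place. We claim that at a good place

$$v_E(f)\ge T\mu_E/2-DZ_E.\tag{7}$$

Give each Laurent monomial in $u$ its $v_E$-value as weight. Let $\tilde v$ be the valuation of $\mathbb C(u)$ that assigns to a polynomial the least weight of its monomials. The polynomial $f\prod_{i\le N}(1+y_i)$ is a combination of products $\prod_{i\in I}y_i$. It is divisible by $u_0^T$, so only those with $|I|\ge T$ are needed. Each has weight at least $T\mu_E/2+\sum_i\min(0,v_E(y_i))$. Since $\tilde v(1+y_i)=\min(0,v_E(y_i))$, we obtain $\tilde v(f)\ge T\mu_E/2$.

In every $f_J$, expand the factors with $v_E(y_i)\ne0$ as long finite geometric series in $y_i$ or $y_i^{-1}$, with remainder. Keep the other factors. Each main term is homogeneous: it is a monomial times at most $D$ factors $(1+y_i)^{-1}$ of weight zero. Each remainder term has the same form, with weight at least $T\mu_E/2$, times a unit for both valuations. The bound on $\tilde v(f)$ forces the terms of smaller weight to sum to zero. Every other term satisfies (7), which proves the claim.

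The product formula (2), with (6) and (7), gives $D\deg Z\ge TH/(4C\Lambda)$. Now use (5). $\square$

## 4 Zeros that a small linear space avoids

Fix algebraically independent elements $u_1,\dots,u_l\in K$. For a subspace $A\subseteq\mathbb Q^l$, let $K_A$ be the algebraic closure in $K$ of the field generated over $\mathbb C$ by the monomials with exponent in $A\cap\mathbb Z^l$.

**Lemma 7.** *Let $V\subset K$ be a complex vector space of dimension at most $R$. Let $A_y\supseteq A_0$ be subspaces with $A_y\cap A_{y'}=A_0$ for $y\ne y'$. For all but at most $R^2/2$ indices $y$,*

$$\dim_{K_{A_y}}K_{A_y}V=\dim_{K_{A_0}}K_{A_0}V.$$

*Proof.* Let $k_0\subseteq k_y$ be the algebraic closures of $K_{A_0}$ and $K_{A_y}$ in $\bar K$. In characteristic zero, $k_0$ and $K$ are linearly disjoint over $K_{A_0}$.

Choose monomials whose exponents form a basis of $\mathbb Q^l/A_0$, and complete them to a transcendence basis of $\bar K/k_0$. Give its members rationally independent real weights, and extend the resulting valuation $\nu$ to $\bar K$. The residue field is $k_0$. Hence $k_0V$ has a basis $f_i$ with distinct values.

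The value group of $k_y$ is the image of $A_y/A_0$ under the weights, so these groups meet pairwise in zero. A relation among the $f_i$ over $k_y$ puts some nonzero difference $\nu(f_i)-\nu(f_j)$ in the group of $k_y$. Each pair $i,j$ accounts for at most one $y$. $\square$

**Proposition 8.** *Let $\zeta_1,\dots,\zeta_r\in K^{s+1}$, $r\ge1$, have algebraically independent entries, and put $F_x=1+\sum_h\zeta_h^x$. Let $S\subseteq\{0,1\}^s$ have density $\alpha$. Let $G$ be admissible, with $(\zeta_h^x)^{\pm1}\in\mathcal L(G)$ for $x\in S$, and let $V\subseteq\mathcal L(G)$ be a complex subspace. Assume $\dim V\le R$, $e\le R$, and $2^{s/2}\ge2R^2/\alpha$.*

*There are a set $S'\subseteq S$ of density at least $\alpha/2$ in a face of dimension $\lfloor s/2\rfloor$, and a set of places $B\supseteq\operatorname{supp}G$ of degree $O(R^3\deg G)$, with the following properties. For $x\in S'$ and every zero $E\notin B$ of $F_x$:*

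*(a) $v_E(F_x)=1$, and every nonzero element of $V$ is a unit at $E$.*

*(b) Suppose $1+g\in K^*$ vanishes at $E$, and $V$ contains all products of at most $r+1$ of the functions $\partial_a\log g$ and $\partial_a\log\zeta_h^x$. Then $d\log g=\sum_h\varrho_h\,d\log\zeta_h^x$ with $\varrho_h\in\mathbb C$.*

*Moreover:*

*(c) If $r=1$, the part of $\max_{x\in S}(F_x)_0$ supported on $B$ has degree $O(R^3\deg G)$.*

*Proof.* Fix the last $\lceil s/2\rceil$ coordinates to a value $y$, considering only faces that meet $S$. Take exponents with respect to the entries of $\zeta$. Let $A_0$ be spanned by the exponents of all ratios $\zeta_h^x/\zeta_h^{x'}$ with $x,x'\in S$ in a common face. Form $A_y$ by adjoining the exponents of the $\zeta_h^x$ for $x\in S$ in face $y$. Comparing the zeroth and the fixed coordinates shows that $A_y\cap A_{y'}=A_0$. Lemma 7 excludes at most $R^2/2$ faces.

Apply that lemma also to the zero subspace and the spans of the exponents of $\zeta_1^x,\dots,\zeta_r^x$. Write $K_x$ for the corresponding fields. Except at $R^2/2$ points, the multiplication map

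$$V\otimes_{\mathbb C}K_x\longrightarrow K\tag{8}$$

is injective. The two exclusions have total density at most $\alpha/2$. Choose a face $y$ in which the remaining set $S'$ has density at least $\alpha/2$, and fix $x_0\in S'$.

Choose ratios as above whose exponents form a basis of $A_0$. Complete these ratios and the $\zeta_h^{x_0}$ to a transcendence basis, using some of the $\tau_a$. By (3), its Jacobian determinant $\Delta$ and all cofactors lie in $\mathcal L(3eG)$. In the new coordinates, let $\xi_1,\xi_2,\dots$ be $\Delta$ times the derivatives with respect to the added $\tau_a$. Their common kernel is $K_{A_y}$, and they map $\mathcal L(iG)$ into $\mathcal L((i+3e+1)G)$. Let

$$\xi_0=\sum_h\zeta_h^{x_0}\,\partial/\partial\zeta_h^{x_0}.$$

This derivation kills $K_{A_0}$. For $x\in S'$, we have $\xi_0F_x=F_x-1$ and $\xi_iF_x=0$ for $i\ge1$.

Choose a $K_{A_0}$-basis $f_1,\dots,f_\rho\in V$ of $K_{A_0}V$. It remains independent over $K_{A_y}$. Apply all words of length less than $\rho$ in $\xi_1,\xi_2,\dots$ to the row $(f_1,\dots,f_\rho)$. The resulting $K$-span is stable under these derivations, so its reduced echelon basis is defined over $K_{A_y}$. Independence forces this span to be $K^\rho$. Some $\rho$ of the rows therefore have nonzero determinant $W\in\mathcal L(O(R^3)G)$. Let $B$ consist of $\operatorname{supp}G$ and the zeros of $\Delta$ and $W$.

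(a) All the derivations are regular at $E\notin B$. Since $\xi_0F_x$ is a unit there, $F_x$ is a uniformizer, and $\xi_0$ lowers every positive order of vanishing by exactly one. In particular, no nonzero element of $K_{A_0}$ vanishes at $E$. The other $\xi_i$ kill $F_x$, so they preserve the maximal ideal.

Suppose $f=\sum b_if_i\in V$, with $b_i\in K_{A_0}$, vanishes at $E$. Its derivatives by words in $\xi_1,\xi_2,\dots$ vanish there too. As $W$ is a unit, Cramer's rule shows that every $b_i$ vanishes at $E$. Hence $f=0$.

(b) Modulo the maximal ideal, $dg$ is a multiple of $dF_x=\sum\zeta_h^x\,d\log\zeta_h^x$. The coefficients of

$$d\log g\wedge d\log\zeta_1^x\wedge\dots\wedge d\log\zeta_r^x$$

thus vanish at $E$. They belong to $V$, so they are zero by (a). It follows that $g\in K_x$ and that the asserted relation holds with $\varrho_h\in K_x$. By (8), its $d\tau_a$-components hold in $V\otimes K_x$. Applying a complex linear functional $K_x\to\mathbb C$ that fixes $1$ gives constant coefficients.

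(c) Choose points $x^{(1)},\dots,x^{(l)}\in S$ whose vectors $(1,x^{(i)})$ form a basis of the span of all $(1,x)$, $x\in S$. Then $l\le e$, and the matrix $(\partial_a\log\zeta_1^{x^{(i)}})$ has a nonzero $l\times l$ minor $\Delta'$. Its entries lie in $\mathcal L(3G)$.

For any $x\in S$, replacing a suitable $x^{(i)}$ by $x$ multiplies $\Delta'$ by a nonzero constant. If $v_E(F_x)>0$, the new row has valuation at least $v_E(F_x)-\iota_E$. Since $\iota_E\le G_E+1$,

$$v_E(F_x)\le\max(0,v_E(\Delta'))+3lG_E+1.$$

Multiply by $\deg E$ and sum over $B$. $\square$

## 5 From poles to the number of factors

*Proof of Theorem 2.* Suppose $1\le M\le2^{cn}$; an empty $S_j$ can be added if necessary. Put

$$k=\lfloor\log_2M\rfloor+1,\qquad d=\lfloor n/4\rfloor,\qquad R=Mn\binom n{\le k}.$$

Call a number *small* if it is at most $R^{O(1)}$, and a set *dense* if its density is at least $R^{-O(1)}$. The implied constants depend only on $r$. Taking $c$ small and $n$ large makes $(\log R)/n$ as small as we wish. All size and density hypotheses of Propositions 5 and 8 will therefore hold below.

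*Step 1: a linear relation.* Call the factor $j$ *thin* if $\mathbb C(w_j)$ has transcendence degree at most $d$, and *thick* otherwise. Let $\vartheta_i=z_{1i}\,\partial/\partial z_{1i}$ for $1\le i\le n$. Consider operators

$$\mathcal D=\sum_{|I|=k}b_I\prod_{i\in I}\vartheta_i,\qquad b_I\in K.$$

For a thin $j$, apply the chain rule in a transcendence basis of $\mathbb C(w_j)$. It shows that at most $\binom{d+k}k$ linear conditions on the $b_I$ ensure $\mathcal D\log f=0$ for all $f\in\mathbb C(w_j)^*$. Since $d+k\le n/2$, we have $M\binom{d+k}k<\binom nk$. Choose $\mathcal D\ne0$ satisfying the conditions for all thin factors.

Define $\varphi_1(\sigma)=\sigma$ and $\varphi_{i+1}=\sigma(1-\sigma)\varphi_i'$. The leading term of $\varphi_i$ is $(-1)^{i-1}(i-1)!\,\sigma^i$. Applying $\mathcal D\log$ to (1) gives

$$q_0(x)\,\varphi_k\!\left(\frac{z_1^x}{P_x}\right)=q_*(x)+\sum_{\substack{j\text{ thick}\\x\in S_j}}\sum_{i=1}^kq_{ji}(x)\,\varphi_i\!\left(\frac{w_j^x}{1+w_j^x}\right).\tag{9}$$

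Here $q_*(x)=\mathcal D\log\gamma_x$ and $q_0(x)=\sum_Ib_I\prod_{i\in I}x_i$. As a nonzero multilinear polynomial of degree $k$, the latter is nonzero on at least a fraction $2^{-k}$ of the cube.

The coefficient $q_{ji}(x)$ is a homogeneous polynomial of degree $i$ in the derivatives of $\log w_j^x$, and that polynomial does not depend on $j$ or $x$. Hence $q_{ji}$ has degree at most $k$ in $x$. For $\varrho\in\mathbb C$, we also have

$$d\log w_{j'}^x=\varrho\,d\log w_j^x\quad\Longrightarrow\quad q_{j'i}(x)=\varrho^iq_{ji}(x).\tag{10}$$

All values of all the $q$'s span a complex vector space of small dimension $R_0$. From now on keep only the thick factors, and delete from $S_j$ the points at which every $q_{ji}$ is zero.

*Step 2: a relation of controlled height.* Choose a basis $\lambda^0=(\lambda_1^0,\dots,\lambda^0_{R_0})$ of that space. Each coefficient in (9) is a fixed complex linear form in $\lambda^0$. So (9) reads $A(z,w)\lambda^0=0$, with one row for each $x$.

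Let $N$ be the number of coordinates of $(z,w)$. Let $U\subset(\mathbb C^*)^N$ be the open set where the denominators in (9) are nonzero, and let $Y\subseteq U$ be the irreducible variety with generic point $(z,w)$. For a set $X$ of rows, let $\rho(X)$ be the generic rank of $A_X$ on $Y$. Let $e(X)$ be the largest dimension of a component containing $Y$ of

$$Z(X)=\{u\in U:\operatorname{rank}A_X(u)\le\rho(X)\}.$$

Put $\eta=2^{-k-2}/((R_0+1)(N+1))$. Starting with all rows, repeatedly delete at most $\eta2^n$ rows if this lowers $\rho$, or preserves $\rho$ and raises $e$. The process stops at a set $X^*$ after fewer than $(R_0+1)(N+1)$ steps. Choose a component $Y'\supseteq Y$ of $Z(X^*)$ of dimension $e(X^*)$. If any further $\eta2^n$ or fewer rows are deleted, the rank stays the same and $Y'$ remains a component of the rank locus.

We now work in $K'=\mathbb C(Y')$. Coordinates that are algebraically independent on $Y$ remain so on $Y'$. Choose a transcendence basis $\tau$ among the coordinates, containing all the $z_{hi}$, and use it to define heights. Let $H_x$ be the maximum of $n+1$ and the numbers $\operatorname{ht}(w_j^x)$ with $x\in S_j$. Delete from $X^*$ the $\lfloor\eta2^n\rfloor$ rows with largest $H_x$. Call the rest $X$, and put $H=\max_{x\in X}H_x$. Thus $H_x\ge H$ on the dense set $X^*\setminus X$.

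After denominators are cleared in each row, the minors of $A_X$ have degree at most $R_0k(M+1)$ in the monomials $z_h^x$ and $w_j^x$ occurring in these rows. Lemmas 3(a) and 4 give an admissible divisor $G$, with

$$\deg G\le R^{O(1)}H,$$

such that all these minors belong to $\mathcal L(G)$.

Take a minor of size $\rho(X)$ that is nonzero on $Y$. Its Cramer vectors span the kernel of $A_{X^*}$ over both $K$ and $K'$. Every nonzero complex linear form is nonzero on $\lambda^0$. It is therefore nonzero on some Cramer vector on $Y$, and hence on $Y'$. Replace $\lambda^0$ by a general complex combination of the Cramer vectors, keeping the notation $q$ for the resulting coefficients. We have obtained the following in $K'$:

- Equation (9) holds for $x\in X^*$, and every previously nonzero coefficient is still nonzero.
- The coefficients span a subspace of $\mathcal L(G)$ of dimension at most $R_0$.
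- Implication (10) holds whenever $w_j^x$ is nonconstant.

For the last assertion, residues show that $\varrho$ is rational. The hypothesis of (10) then says that a certain monomial in $w_j^x,w_{j'}^x$ is constant. This restricts from $Y'$ to $Y$. The conclusion thus holds at $\lambda^0$, so it is an identity of linear forms.

For $S\subseteq X^*$, let $V_S$ be spanned by the coefficients $q$ and all products of at most $r+1$ of the functions

$$\partial_a\log z_h^x\quad(x\in S),\qquad\partial_a\log w_j^x\quad(x\in S\cap S_j).$$

Its dimension is at most $R_0+(N^2+1)^{r+1}$, which is small. Suppose $H_1\ge H$ and $H_x\le2H_1$ on $S$. By Lemma 3(a) and (3), there is an admissible $G_S\ge G$ of degree at most $R^{O(1)}H_1$ such that $\mathcal L(G_S)$ contains $V_S$, these monomials $z_h^x,w_j^x$, and their inverses.

*Step 3: $H\le2^{n/8}(n+1)$.* Suppose otherwise. By Lemma 3(b) and pigeonholing, there are a factor $j$, a number $H_1\ge H$, and a dense set $S\subseteq X^*\cap S_j$ on which

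$$H_1\le H_x=\operatorname{ht}(w_j^x)\le2H_1.$$

Choose $d$ algebraically independent weights $w_{ji}$ with $i\ge1$. Fix the other bits so that $S$ remains dense in the resulting face. If the bias of this restricted factor is transcendental over the chosen weights, its parameters are independent. Otherwise each $w_j^x$, for $x\in S$ in this face, is nonconstant and algebraic over them. It is then transcendental over some $d-1$ of them. Fix the omitted index and its bit by pigeonholing. In either case $S$ is now dense in a face of dimension $d-1$ or $d$, on which factor $j$ has algebraically independent parameters.

Apply Proposition 8 to $1+w_j^x$, $V_S$ and $G_S$. It gives $B$ and a dense set $S'$ in a face of dimension $s'$, with $n/8-2\le s'\le n/8$. By Proposition 5, the divisor $\max_{x\in S'}(1+w_j^x)_0$ has degree at least $2^{c_0s'}H_1$. Its part on $B$ has degree at most $R^{O(1)}H_1$, and elsewhere it is reduced. The zeros of all $P_x$, $x\in S'$, have total degree at most $2^{n/8}(n+1)<H_1$. Hence there are $x\in S'$ and $E\notin B$ at which $\pi=1+w_j^x$ is a uniformizer and $P_x$ is a unit.

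In row $x$ of (9), a pole at $E$ can come only from a factor $j'$ with $1+w_{j'}^x$ vanishing there. Proposition 8(b) gives $d\log w_{j'}^x=\varrho\,d\log w_j^x$. Here $\varrho\ne0$, since $w_{j'}^x$ is nonconstant. Thus $1+w_{j'}^x\equiv\varrho\pi\pmod{\pi^2}$.

Let $i$ be the largest index with $q_{ji}(x)\ne0$. This coefficient is a unit at $E$, by Proposition 8(a). By (10), every such factor $j'$ contributes the same leading term,

$$\varrho^iq_{ji}(x)\,(-1)^{i-1}(i-1)!\left(\frac{-1}{\varrho\pi}\right)^i=-(i-1)!\,q_{ji}(x)\,\pi^{-i}.$$

There is at least one, namely $j$. These terms cannot cancel, contradicting (9).

*Step 4: a pole of the target.* The set $S=\{x\in X:q_0(x)\ne0\}$ has density at least $2^{-k-1}$. Apply Proposition 8 to $P_x$, $V_S$ and $G_S$, with $H_1=H$. By Step 3, it gives

$$|S'|\ge2^{n/2}R^{-O(1)},\qquad\sum_{E\in B}\iota_E\deg E\le\deg B+\deg G_S\le2^{n/8}R^{O(1)}.$$

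The $P_x$ are pairwise nonproportional irreducible polynomials in $\tau$. By (2), some $P_x$ with $x\in S'$ has a zero $E\notin B$. The left side of (9) has a pole of order $k$ there, by Proposition 8(a). Thus $1+w_j^x$ vanishes at $E$ for some $j$ with $x\in S_j$.

Proposition 8(b) gives $d\log w_j^x=\sum_h\varrho_h\,d\log z_h^x$, with constants that are not all zero. Modulo the maximal ideal, this form is a multiple of $dP_x$. Comparing the coefficients of $dz_{h0}$ shows that $(\varrho_h)$ is proportional to $(z_h^x)$ at $E$. In particular every $\varrho_h$ is nonzero, and $P_x$ divides $\varrho_1z_2^x-\varrho_2z_1^x$; here we use $r\ge2$. This nonzero polynomial is homogeneous in $z_{10},\dots,z_{r0}$, whereas $P_x$ is not. The contradiction proves the theorem. $\square$

## 6 From the algebraic bound to heat flow

**Corollary 9.** *Fix $r\ge2$, and let $n$ be large. If the positive numbers $z_{hi}$ are algebraically independent over $\mathbb Q$, the distribution proportional to $1+\sum_{h=1}^rz_h^x$ has width greater than $2^{c_rn}$.*

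*Proof.* Suppose it is a limit of machines with $M$ hidden units. Write $\ell_j(x)=\log w_j^x$ along the approximating sequence. Pass to a subsequence on which every $\ell_j(x)$ converges in $[-\infty,\infty]$. Let $S_j$ and $S_j^+$ be the sets where the limit is finite and $+\infty$, respectively. Restrictions of affine functions to $S_j$ form a closed subspace. So the finite limits equal $\log\bar w_j^x$ for some positive vector $\bar w_j$, and

$$\log(1+e^{\ell_j(x)})-1_{S_j^+}(x)\ell_j(x)\longrightarrow1_{S_j}(x)\log(1+\bar w_j^x).$$

Consequently $\log P_x-\sum_j1_{S_j}(x)\log(1+\bar w_j^x)$ lies in the span of the $(M+1)(n+1)$ binary functions $1$, $x_i$, $1_{S_j^+}$ and $x_i1_{S_j^+}$.

Exponentiating gives (1) over $\mathbb R$, with each $\gamma_x$ a prescribed monomial in that many nonzero numbers. This is a finite Laurent polynomial system over $\mathbb Q(z)$. By the Nullstellensatz it has a solution algebraic over $\mathbb Q(z)$. Identify the $z_{hi}$ with indeterminates and apply Theorem 2. $\square$

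For distributions of full support, width does not increase under conditioning on a face. It is unchanged by multiplying by a positive product function and renormalizing. In particular, the case $r=2$ covers almost every mixture of three product distributions.

*Proof of Theorem 1.* Put $\varepsilon_i=\tanh(\kappa_it)\in(0,1)$ and $\psi_i(u)=(\varepsilon_i+u)/(1+\varepsilon_iu)$. For $h\in\{0,1\}^2$, let $b_{hi}=w_{1i}^{h_1}w_{2i}^{h_2}$. Applying the channel to each hidden state gives

$$T_tp_\theta(x)\propto\sum_hb_{h0}\prod_{i=1}^n(1+\varepsilon_ia_ib_{hi})\,\psi_i(a_ib_{hi})^{x_i}.$$

Division by the term $h=00$ leaves $1+\sum_{h\ne00}z_h^x$, where

$$z_{h0}=b_{h0}\prod_{i=1}^n\frac{1+\varepsilon_ia_ib_{hi}}{1+\varepsilon_ia_i},\qquad z_{hi}=\frac{\psi_i(a_ib_{hi})}{\psi_i(a_i)}\quad(i\ge1).$$

Let $z$ denote the $3n$ coordinates with $i<n$. We claim that, for every $t>0$, the map

$$\theta\longmapsto(z,a_n,w_{2n})\tag{11}$$

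has invertible derivative wherever no weight $w_{ji}$, $i\ge1$, equals one.

Fix a site $1\le i<n$, drop its index, and write $u_h=ab_h$. A tangent vector fixing its three ratios has a common value $\lambda$ of $d\log\psi(u_h)$. Then

$$d\log u_h=\lambda\,\frac{1+\varepsilon^2+\varepsilon(u_h+u_h^{-1})}{1-\varepsilon^2}.$$

The relation $u_{00}u_{11}=u_{10}u_{01}$ forces

$$\lambda\varepsilon(1-w_1)(1-w_2)\left(a+\frac1{aw_1w_2}\right)=0.$$

Thus $\lambda=0$, and the derivative at this site is invertible.

The parameters $w_{10},w_{20},w_{1n}$ affect only the three coordinates $z_{h0}$. The first two scale $z_{10,0}$ and $z_{01,0}$ separately and preserve $z_{11,0}/(z_{10,0}z_{01,0})$. The derivative of the logarithm of this ratio with respect to $w_{1n}$ is a positive multiple of $w_{2n}-1$. The claim follows.

Next suppose that $\mathbb Q(z)$ has transcendence degree at least $3n-1$. Choose disjoint sets $I_1,I_2\subseteq\{3,\dots,n-1\}$ of size $n'=\lfloor(n-3)/2\rfloor$. For $b=1,2$, take the face with free coordinates $I_b$, with $x_b=1$, and with every other bit zero. The restricted sum has parameters $z_{h0}z_{hb}$ and $z_{hi}$, $i\in I_b$. The two families together are part of a monomial coordinate system for $z$, so at least one of them is algebraically independent. Corollary 9 gives

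$$\operatorname{wd}(T_tp_\theta)>2^{c_3n'}\ge2^{c_3n/3}.$$

The remaining values of $z$ lie in countably many algebraic sets of codimension at least two. Off the null set where a weight equals one, $(\theta,t)\mapsto z$ is a submersion, by (11). The exceptional pairs therefore lie in countably many manifolds of dimension at most $3n+1$. Their projection to the $(3n+2)$-dimensional parameter space has measure zero.

Finally, let the rates be equal and the coordinates of $\theta$ algebraically independent. The map (11) is rational over $\mathbb Q(\varepsilon_1)$ and has invertible derivative at $\theta$. Hence $\theta$ is algebraic over $\mathbb Q(z,\varepsilon_1,a_n,w_{2n})$. The transcendence degree of $\mathbb Q(z)$ is then at least $3n-1$ for every $t>0$. $\square$

## 7 Scope and attribution

For the initial parameters covered by Theorem 1, a reduced dynamics using fewer than $2^{cn}$ hidden units cannot agree with the heat trajectory at any positive time. This includes the projected transport flow of [1, Section 5]. The theorem gives no quantitative distance to the smaller models, and that distance tends to zero as $t\to0$ or $t\to\infty$. The constant $c$ is very small and has not been optimized.

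Theorem 2 allows exact representations with complex parameters, and Corollary 9 allows limits of positive machines. Limits of complex machines are not treated. So no exponential bound is claimed for the Zariski closure, and the exit theorem of [1] remains a separate statement.

The reverse comparison, of RBMs with the mixtures containing them, is due to Montúfar and Morton [8]. Factorizations into rank-two tensors are studied as Hadamard ranks in [9]. Krishnan and Mossel [10] obtain exact lower bounds for ReLU networks on binary inputs from rational linear independence.

Several tools have familiar sources. The dimension count in Step 1 follows the partial derivative method [11]. Lemma 4 applies subadjunction [6, 7]; log canonical pairs are used for related bounds from defining equations in [12]. The auxiliary function in Section 3 combines Siegel's lemma with a dominant-root expansion of the kind used for quotients of recurrences [13]. The common dominating measure in Lemma 6 is given by the Christoffel function, and its use was suggested by the moment bound of Latała and Nayar [14]. The Wronskian in Section 4 is akin to the extactic determinant for invariant hypersurfaces [15].
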